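\documentclass[11pt]{article}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithmic}
\usepackage{algorithm}

\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\eq}[1]{(eq.~\ref{#1})}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{A Simpler Analysis of Fast Max-Product Message-Passing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Max-product message-passing repeatedly searches for the index that maximizes the product of $K$ lists of length $N$. McAuley and Caetano showed that if the lists have been sorted and their orderings are independent, this search takes expected time $O(KN^{(K-1)/K})$, or $O(\sqrt N)$ for two lists. Existing analyses estimate the probability that the search is still running after a given number of steps. In this paper, we replace these estimates by one appeal to symmetry: an extra index, inserted into the lists at random, is no more likely than any other to be the one that ends the search. The argument takes one paragraph, is the same for every $K$, and bounds the expected number of steps by $(N+1)^{(K-1)/K}$.
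\end{abstract}

\section{Introduction}

The cost of message-passing in a graphical model is normally exponential in the size of its cliques. \citet{MC} showed that for max-product inference the exponent can be lowered, in the expected case, whenever a clique's potential is a product of smaller factors. Their method rests on a fast solution to
\begin{equation}
 \hat i=\argmax_{i\in\{1\ldots N\}}\ \mathbf v_1[i]\times\cdots\times\mathbf v_K[i].
 \label{eq:core}
\end{equation}
The lists are read in parallel, in decreasing order, until some index has appeared in all of them. Their main theorem bounds the running time of this search, and the difficulty lies in bounding the expectation of $M$, the number of steps it takes.

Our observation is that the $K^{\text{th}}$ moment of $M$ is easier to handle than its mean, since after scaling it is the probability of a simple event. Insert one extra index at a random position in each list. With probability $(M/(N+1))^K$ it lands in the first $M$ positions of every list, and it is then the only index to end the search. By symmetry, no index does that with probability above $1/(N+1)$. Hence
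\begin{equation}
 E(M)^K\le E(M^K)\le (N+1)^{K-1}.
 \label{eq:moment}
\end{equation}

\subsection{Summary of Results}

\begin{itemize}
 \item We prove \eq{eq:moment} for all $N$ and $K$. The only tool besides symmetry is Jensen's inequality.
 \item We deduce Theorems 1 and 2 of \citet{MC}, including the speed-up in cliques and the worst-case guarantee. All implied constants are independent of $K$.
 \item The bound is nearly exact: $E(M)$ lies between $\frac{K}{K+1}N^{(K-1)/K}$ and $(N+1)^{(K-1)/K}$.
 \item The same argument recovers the bound of \citet{Fagin} for finding the $t$ best indices.
\end{itemize}
The algorithm and the orders of growth are known. Our contribution is the proof, together with the explicit bound that it gives.

\subsection{Related Work}

For two lists, \citet{MC,MCapsp} draw a permutation as a grid, replace the growing square that defines $M$ by a strip of fixed width, compare the permutation with a sample drawn with replacement, sum a geometric series, and optimize the width. For $K$ lists, \citet{MC} follow the same plan, though the passage to sampling with replacement is argued only informally, through expected counts.

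The same search is known in the database literature as \emph{Fagin's algorithm}. \citet{Fagin} proved that, for fixed $K$ and independent lists, it finds the $t$ best indices using $O(N^{(K-1)/K}t^{1/K})$ accesses with arbitrarily high probability; see also \citet[Section 3]{FLN}. His proof intersects the prefixes one list at a time, with a Chernoff-type bound at each stage. \citet{FM} obtain a faster algorithm for third-order cliques, under stronger assumptions on the values of the potentials.

Textbook methods can shorten these analyses. For $K=2$ one can estimate $P(M>m)=\binom{N-m}{m}/\binom Nm\le e^{-m^2/N}$ and compare the sum over $m$ with a Gaussian integral. For general $K$ one can bound the variance of the number of indices common to all prefixes and apply Chebyshev's inequality, or invoke negative association \citep{JP}. Each of these routes has three stages: control the dependence between indices, derive a tail bound, and sum it. Our proof needs none of the three.

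The device of adding one element and asking how likely it is to be special is well established. It underlies backwards analysis \citep{Seidel} and the sampling lemma of \citet{GW}, which are the closest in spirit to our argument. Random insertion is also a standard way to compute expected ranks \citep[e.g.][Lemma A.1]{KT}. We are not aware of an earlier application of this device to the present problem.

\section{Background}
\label{sec:background}

Let $X$ be a clique whose nodes have $N$ states each. Treating incoming messages as factors, message-passing asks for \emph{max-marginals}
\begin{equation}
 m_Q(\mathbf x_Q)=\max_{\mathbf x_{X\setminus Q}}\prod_F\Phi_F(\mathbf x_F),
 \label{eq:marginal}
\end{equation}
where $Q$ and the sets $F$ are proper subsets of $X$. We take the potentials to be non-negative, so that a product is non-decreasing in each of its terms. The max-sum, min-sum, and min-product cases are handled identically. Our notation for \eq{eq:core} is given in Table \ref{tab:notation}.

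\begin{table}[ht]
\caption{Notation}
\label{tab:notation}
\begin{center}
\begin{tabular}{l|l}
\hline
\textbf{Symbol} & \textbf{description}\\
\hline\hline
$p_k$ & an ordering of the indices that sorts $\mathbf v_k$, largest value first;\\
$p_k^{-1}[i]$ & the \emph{position} of index $i$ in that ordering;\\
$d(i)=\max_k p_k^{-1}[i]$ & the \emph{depth} of index $i$;\\
$M=\min_i d(i)$ & the smallest depth.\\
\hline
\end{tabular}
\end{center}
\end{table}

As in \citet{MC}, expectations are taken under the assumption of \emph{independent order statistics}: in each instance of \eq{eq:core}, the orderings $p_1\ldots p_K$ are independent and uniformly random. One may equally fix $p_1$ and randomize only the others, since a common random relabeling of the indices then makes all $K$ orderings independent and uniform without changing $M$. Different instances need not be independent of one another.

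We also adopt their unit of time, which is one evaluation of a product. Brute force therefore takes $\Theta(N)$ for \eq{eq:core} and $\Theta(N^{|X|})$ for \eq{eq:marginal}. Multiplying $K$ numbers takes $\Theta(K)$ machine operations, so any $O(K)$ such operations count as $O(1)$ units. For fixed $K$ this is ordinary running time.

\section{Searching Sorted Lists}
\label{sec:search}

The search is justified by the following observation of \citet{Fagin} and \citet{MC}.

\begin{lemma}
\label{lem:correct}
Some solution of \eq{eq:core} lies in the first $M$ positions of one of the orderings.
\end{lemma}

\begin{proof}
Let $i$ have depth $M$. An index $j$ outside the first $M$ positions of every ordering has $\mathbf v_k[j]\le\mathbf v_k[i]$ for all $k$, so its product is no larger than that of $i$.
\end{proof}

In Algorithm \ref{alg:search}, the counter of index $i$ reaches $K$ at step $d(i)$. The algorithm thus stops after exactly $M$ steps, and its answer is correct by Lemma \ref{lem:correct}.

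\begin{algorithm}[ht]
\caption{Solve \eq{eq:core}, given the sorted orderings}
\label{alg:search}
\begin{algorithmic}[1]
\REQUIRE lists $\mathbf v_1\ldots\mathbf v_K$, orderings $p_1\ldots p_K$, and an array $\mathit{count}$ of $N$ zeros, which is allocated once and shared by all calls
\FOR{$m=1,2,\ldots$}
 \FOR{$k\in\{1\ldots K\}$}
  \STATE $i:=p_k[m]$; \ $\mathit{count}[i]:=\mathit{count}[i]+1$
  \STATE if $\mathit{count}[i]=1$, evaluate the product at $i$, and record $i$ if it is the best so far
 \ENDFOR
 \IF{a counter reached $K$ during this step}
  \STATE retrace the $m$ steps, resetting the counters to zero
  \RETURN the best index
 \ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

For $K=2$, Algorithm 2 of \citet{MC} performs the same search. It stops at the first $m$ for which $\min_{j\le m}p_1^{-1}[p_2[j]]\le m$, that is, at $m=M$, and it spends constant time per step. The following theorem applies to either version; its proof is in Appendix \ref{sec:analysis}.

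\begin{theorem}[McAuley and Caetano]
\label{the:two}
For two lists with independent order statistics, Algorithm \ref{alg:search} takes expected time $O(\sqrt N)$. In a clique of three or more nodes with pairwise factors, this improves on brute force by a factor of $\Omega(\sqrt N)$.
\end{theorem}

For instance, a third-order clique with pairwise factors is marginalized in expected time $O(N^2\sqrt N)$. A message along an edge whose potential was sorted offline needs one further sort and $N$ searches, and so takes expected time $O(N\sqrt N)$.

\subsection{An Extension to Higher-Order Factors}

Factors of size $K$ lead to $K$ lists. In this case Algorithm \ref{alg:search} is Algorithm 5 of \citet{MC}, with the stopping rule that is defined and analyzed in their appendix.\footnote{Lines 3 and 19 of their pseudocode have $p_k^{-1}[q[\cdot]]$ where that rule requires $q^{-1}[p_k[\cdot]]$. We treat this as a misprint. For orderings beginning $(4,1,2,7)$, $(1,5,3,7)$, and $(2,3,6,7)$, the printed test is passed at step 3, although index 7 may have the only non-zero product. We take their array $\mathit{read}$ to suppress only repeated evaluations, as $\mathit{count}$ does here.}

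\begin{theorem}[McAuley and Caetano]
\label{the:K}
For $K\ge2$ lists, Algorithm \ref{alg:search} takes time $O(N)$ on every input. With independent order statistics it takes expected time $O(\min(N,KN^{(K-1)/K}))$. In a clique of more than $K$ nodes with factors of size at most $K$, it solves \eq{eq:marginal} in expected time $O(KN^{|X|-1/K})$, sorting included, which improves on brute force by a factor of $\Omega(\frac1KN^{1/K})$.
\end{theorem}

\section{Discussion and Future Work}

The positions of different indices in an ordering are dependent, and this is what complicates the earlier analyses. Our proof conditions on all of these positions at once. The only probability it computes concerns the $K$ positions of a \emph{single} index, and these are independent.

What we give up is information about large deviations, since \eq{eq:moment} yields only a polynomial tail bound where Chernoff-type arguments yield an exponential one. Theorems \ref{the:two} and \ref{the:K} do not require such information. It would be interesting to know whether random insertion can also quantify the gains that \citet{MC} observe for positively correlated lists.

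\section{Conclusion}

We have shown that the expected running time of sorted-list search, and with it the speed-up of max-product message-passing in factorized cliques, follows from the symmetry between one extra index and the original $N$.

\appendix
\section{Expected Performance of Algorithm \ref{alg:search}}
\label{sec:analysis}

\subsection{An Upper-Bound on $E(M)$}

\begin{lemma}
\label{lem:moment}
For $K$ independent, uniformly random orderings of $N$ indices,
\[
 E(M)^K\le E(M^K)\le(N+1)^{K-1}.
\]
\end{lemma}

\begin{proof}
Insert a new index into each ordering, at a position chosen uniformly from $\{1\ldots N+1\}$, independently of everything else. This gives $K$ independent, uniformly random orderings of $N+1$ indices. Say that an index \emph{wins} if its depth is now strictly smaller than that of every other index. At most one index wins, so by symmetry the new one wins with probability at most $1/(N+1)$. On the other hand, it wins whenever all $K$ of its positions are at most $M$ (the smallest depth before insertion): each old index had position at least $M$ in some ordering, and there it is pushed back to at least $M+1$. Given the old orderings, this event has probability $(M/(N+1))^K$. Therefore
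\[
 \frac{E(M^K)}{(N+1)^K}\le P(\text{the new index wins})\le\frac1{N+1}.
\]
Finally, $E(M)^K\le E(M^K)$ by Jensen's inequality.
\end{proof}

It remains only to count operations.

\begin{proof}[Proof of Theorems \ref{the:two} and \ref{the:K}]
Theorem \ref{the:two} is the case $K=2$ of Theorem \ref{the:K}.

Algorithm \ref{alg:search} evaluates at most $K$ products per step and none of them twice, so it evaluates at most $\min(N,KM)$ in total. Its other work is $O(K)$ machine operations in each of $M\le N$ steps. Its running time is therefore $O(\min(N,KM))$.\footnote{If each machine operation is instead charged as much as a whole product, the time is still $O(KM)$. Switching to brute force after $\lfloor N/K\rfloor$ steps then gives $O(\min(N,KM))$ in that model too.} By Lemma \ref{lem:moment}, $E(M)\le(N+1)^{(K-1)/K}\le2N^{(K-1)/K}$, which proves the claims about lists.

For cliques we group the factors, as \citet{MC} do. Choose distinct nodes $y_0\ldots y_K\in X$ with $y_0\notin Q$. Each factor omits at least one of these $K+1$ nodes. Let $\Psi_k$ be the product of the factors for which $y_k$ is the first one omitted. Then $\Psi_k$ does not depend on $x_{y_k}$, and
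\begin{equation}
 \max_{x_{y_0}}\prod_F\Phi_F=\Psi_0\times\max_{x_{y_0}}\ \Psi_1\times\cdots\times\Psi_K.
 \label{eq:groups}
\end{equation}
Each $\Psi_k$ is a table with $N^{|X|-1}$ entries. Building these tables, and sorting the rows of $\Psi_1\ldots\Psi_K$ along $x_{y_0}$, takes $O(KN^{|X|-1}\log N)$. For each of the $N^{|X|-1}$ assignments to $X\setminus\{y_0\}$, one call to Algorithm \ref{alg:search} evaluates \eq{eq:groups}.\footnote{The assumption of Section \ref{sec:background} holds for these calls if, for example, all factor entries are i.i.d.\ and ties are broken at random. The $K$ lists are then built from disjoint sets of factors, and each has i.i.d.\ entries.} One pass over the results then gives $m_Q$. Since $\log N\le\sqrt N\le N^{(K-1)/K}$, linearity of expectation bounds the total expected time by $O(KN^{|X|-1/K})$, compared with $\Theta(N^{|X|})$ for brute force.
\end{proof}

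\subsection{A Lower-Bound, and an Extension to the $t$ Best Indices}

The two remarks below are not needed for the theorems.

First, Lemma \ref{lem:moment} is nearly exact. Let $L=N^{(K-1)/K}$. For real $s\ge0$, a union bound over the indices gives $P(M\le s)\le N(s/N)^K=(s/L)^K$, and so
\[
 E(M)\ge\int_0^L\bigl(1-(s/L)^K\bigr)\,ds=\frac{K}{K+1}\,L.
\]

Second, to find the $t$ best indices, Fagin's algorithm runs for $M_t$ steps, where $M_t$ is the $t^{\text{th}}$ smallest depth, counted with multiplicity. Repeat the proof of Lemma \ref{lem:moment}, now saying that an index wins if fewer than $t$ others have depth at most its own. At most $t$ indices win, as one sees by considering a deepest winner. The new index wins whenever all of its positions are at most $M_t$, because fewer than $t$ old indices had depth below $M_t$, and the rest are pushed to depth at least $M_t+1$. Hence
\[
 E(M_t^K)\le t\,(N+1)^{K-1}.
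\]
By Markov's inequality, for any $c>0$ we have $M_t\le c\,t^{1/K}(N+1)^{(K-1)/K}$ with probability at least $1-c^{-K}$. This is the bound of \citet{Fagin} quoted in the introduction.

\end{document}
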